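# AN INTERIOR PROXIMAL CUTTING HYPERPLANE METHOD FOR MULTIVALUED VARIATIONAL INEQUALITIES WITH AFFINE MINTY MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on polytopes for upper semicontinuous mappings $F$ with nonempty compact convex values. The generalized monotonicity condition $\langle w,x-x^*\rangle\ge0$, $w\in F(x)$, is weakened to $\langle w,x-Tx\rangle\ge0$, where $T$ is an unknown affine self-map of the polytope. Suppose that the fixed point set of $T$ has dimension at most $r$. For fixed $r$, our deterministic method finds a Goldstein-type $\varepsilon$-solution with $\varepsilon^{-\max\{r-1,0\}}$ evaluations of $F$, up to a factor polynomial in the dimension and in the logarithms of $1/\varepsilon$ and of the condition numbers. If $r=0$, the whole sequence of iterates converges to a solution. For deterministic methods, convergence cannot be guaranteed when $r=1$, and the exponent $r-1$ is optimal when $r\ge2$.

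*Key words and phrases.* Multivalued variational inequality, Minty condition, affine self-map, cutting hyperplane method, oracle complexity.

## 1. Introduction

Fix a $(p\times n)$ matrix $A$ and a vector $b\in\mathbb R^p$ such that the polyhedron $C=\{x\in\mathbb R^n\mid Ax\le b\}$ has interior points. Throughout, $F:C\to2^{\mathbb R^n}$ is upper semicontinuous with nonempty compact convex values. The problem (MVI) asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
Its solution set is written $S$. An *evaluation* of $F$ at $x$ returns one element of $F(x)$, over which we have no control.

Anh and Kim [2] proposed an interior proximal cutting hyperplane method for (MVI). Their main theorem asserts that its iterates converge to a solution when $F$ is *generalized monotone*, meaning that a solution $x^*$ satisfies
$$\langle w,x-x^*\rangle\ge0\quad\forall x\in C,\ w\in F(x).\tag{1.1}$$
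The existence of such a point is also known as the Minty condition. The theorem needs two corrections, explained in Remark 4.2.

Condition (1.1) underlies much other work. Konnov's combined relaxation methods [10] use it for upper semicontinuous mappings. Convergence of the whole sequence under the Minty condition was proved by Ye and He [13] for continuous single-valued mappings, and by Burachik and Díaz Millán [4] for continuous multivalued ones. Anagnostides, Farina, Sandholm and Zhang [1] obtained complexity polynomial in $n$ and $\log(1/\varepsilon)$ for single-valued Lipschitz mappings. Soleymani, Farina and Jaillet [12] extended this to multivalued mappings whose resolvent can be evaluated. Both papers also allow a small quadratic error in (1.1), a relaxation that we do not consider. The authors of [12] ask which weaker conditions permit such complexity bounds.

We replace the point $x^*$ in (1.1) by $Tx$, where $T$ is an unknown affine map of $C$ into itself. Let $d(F)$ be the least dimension of the fixed point set of such a map. The identity is always admissible, so $d(F)\le n$ for every $F$. Condition (1.1) implies $d(F)=0$, and the converse is false. For bounded $C$ and deterministic methods we prove the following.

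| Class | Evaluations for an $\varepsilon$-solution | Convergence of the whole sequence |
|---|---|---|
| $d(F)=0$ | polynomial | holds for Algorithm 2.5 |
| $d(F)\le1$ | polynomial | cannot be guaranteed, already for $n=2$ |
| $d(F)\le r$, fixed $r\ge2$ | $\varepsilon^{1-r}\times$ polynomial, with optimal exponent | cannot be guaranteed |

Here $\varepsilon$-solutions are those of Definition 2.3, and "polynomial" refers to $n$, $\log(1/\varepsilon)$ and the logarithms of two condition numbers. Lower semicontinuity and resolvents of $F$ are not needed. Corollary 4.1 gives convergence on unbounded polyhedra under a condition that includes (1.1). We work in exact real arithmetic. Our polynomials have high degree, so the gain over [1] is in the class of problems solved.

Several tools come from earlier work. The ellipsoid method was run on affine self-maps in [6, 14], where it produces a distribution satisfying equilibrium inequalities in expectation. To produce a solution point, we must also keep the trial maps from degenerating, which is done in Lemma 3.5. Cuts with a positive margin are central to [1]. Convex combinations of nearby values appear in [7, 10], projection of a fixed point onto shrinking sets in [4], and bisection by a boundary invariant in [5, 9].

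Section 2 introduces the condition and the algorithm. Section 3 proves the convergence theorem. Section 4 treats unbounded polyhedra and shows that the theorem is sharp.

## 2. Generalized monotonicity and algorithm

In Sections 2 and 3 the set $C$ is bounded. We write $\|\cdot\|$ for the Euclidean norm, $B(x,t)$ for closed balls and $\Pr$ for the projection. We normalize the data so that, for a known $\omega\ge1$,
$$B(0,1/\omega)\subseteq C\subseteq B(0,1),\qquad \|w\|\le1\quad\forall x\in C,\ w\in F(x).\tag{2.1}$$
No bound on $F$ has to be known. Indeed, replacing $F(x)$ by $\operatorname{conv}\{w/\max(1,\|w\|)\mid w\in F(x)\}$ preserves the standing assumptions, the set $S$ and condition (2.2) below.

Let $\mathcal E$ be the set of affine maps $Tx=L_Tx+T0$ with $T(C)\subseteq C$. It is a compact convex subset of $\mathbb R^m$, $m=n^2+n$, with the Euclidean norm $\|T\|^2=\|L_T\|_{\rm F}^2+\|T0\|^2$. Every affine $T$ satisfies $\|Tx\|\le\sqrt2\|T\|$ on $C$, and (2.1) gives
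$$B(0,1/(2\omega))\subseteq\mathcal E\subseteq B(0,\Omega),\qquad\Omega:=2\sqrt n\,\omega .$$
Let $|\cdot|$ denote the norm with unit ball $C-C$, and also its operator norm. Then
$$\|v\|/2\le|v|\le\omega\|v\|/2,\qquad |L_T|\le1\quad\forall T\in\mathcal E.$$

**Definition 2.1.** A map $T\in\mathcal E$ is a *Minty map* of $F$ if
$$\langle w,x-Tx\rangle\ge0\quad\forall x\in C,\ w\in F(x).\tag{2.2}$$
The number $d(F)$ is the minimum of $\dim\ker(I-L_T)$ over all Minty maps. The *condition number* of $T$ is
$$\kappa(T):=\prod_{\zeta\ne1}\frac2{|1-\zeta|}\ge1,$$
where $\zeta$ runs over the eigenvalues of $L_T$ other than $1$, with multiplicity.

Thus $d(F)=0$ means that some Minty map has exactly one fixed point.

**Example 2.2.** (a) Under (1.1), the constant map $Tx=x^*$ is a Minty map with $\kappa(T)=2^n$.

(b) On a product of polytopes, suppose that $\sum_i\theta_i\langle w_i,x_i-x_i^*\rangle\ge0$ for some $x^*\in C$ and unknown weights $\theta_i\in(0,1]$, in the spirit of Rosen [11]. The map $(Tx)_i=(1-\theta_i)x_i+\theta_ix_i^*$ shows that $d(F)=0$.

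(c) Let $C=[-1,1]^2$ and let $J$ be the rotation by $\pi/2$. Put $F(x)=-(x+Jx)/\|x+Jx\|$ for $x\ne0$, and let $F(0)$ be the unit disc. Since $\langle x+Jx,x-Jx\rangle=0$, the map $J$ is a Minty map and $d(F)=0$. However, (1.1) fails for every $x^*$, because
$$\langle F(x),x-x^*\rangle+\langle F(-x),-x-x^*\rangle=-\sqrt2\|x\|\qquad(x\neq0).$$

(d) Let $C=C_1\times C_2$ with $C_1\subset\mathbb R^r$. Suppose that $\langle w_2,v-\varphi(u)\rangle\ge0$ whenever $(w_1,w_2)\in F(u,v)$, for an affine map $\varphi:C_1\to C_2$. Nothing is required of $w_1$. The map $T(u,v)=(u,\varphi(u))$ shows that $d(F)\le r$.

Since $F$ may be discontinuous, we measure accuracy in the manner of Goldstein [7].

**Definition 2.3.** A pair $(x,w)$ with $x\in C$ is an *$\varepsilon$-solution* if
$$w\in\operatorname{conv}F\big(C\cap B(x,\varepsilon)\big),\qquad\langle w,y-x\rangle\ge-\varepsilon\quad\forall y\in C.$$

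If $F$ is single-valued and $M$-Lipschitz, this implies the usual estimate $\langle F(x),y-x\rangle\ge-(1+2M)\varepsilon$ on $C$.

**The proximal map.** For $T\in\mathcal E$ and $s>0$, define $R_sy$ by
$$R_sy-TR_sy=s(y-R_sy).\tag{2.3}$$
For $y\in C$, this is the fixed point of $x\mapsto(Tx+sy)/(1+s)$, a contraction of $C$ for $|\cdot|$. Hence $R_s\in\mathcal E$. Its linear part is $s(sI+I-L_T)^{-1}$. If $T\in\operatorname{int}\mathcal E$, then $T(C)\subseteq\operatorname{int}C$, and so $R_s(C)\subseteq\operatorname{int}C$.

The parameter $s$ is chosen away from the spectrum. Given $\eta\in(0,1)$ and $s_0>0$, put $\Lambda=2500^n/\eta$. Let $s(T,\eta,s_0)$ be the largest of the numbers
$$s=s_0\Lambda^{-2i},\qquad i=0,\dots,n,$$
for which no eigenvalue of $I-L_T$ has modulus in $(s/\Lambda,s\Lambda)$. It exists because these $n+1$ intervals are disjoint.

**The centering rule.** We use the shallow cut estimate [8, Section 3.3]. If $E\subset\mathbb R^d$ is an ellipsoid with center $u$, and the interior of a closed halfspace $H$ does not contain $u+(E-u)/(2d)$, then $E\cap H$ lies in an explicit ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}E$. Replacing $E$ by this ellipsoid is called an *update*.

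Let $D$ be $C$ or $\mathcal E$, so that $B(0,a)\subseteq D\subseteq B(0,a')\subset\mathbb R^d$ with known $a,a'$. The rule starts from $E=B(0,a')$ and repeatedly tests the $2d$ points $u\pm e_i/(2d)$, where the $e_i$ are the semiaxis vectors of $E$. If one of them lies outside $D$, it updates $E$ with a halfspace containing $D$ and excluding that point. Otherwise it *proposes* $u$, receives a closed halfspace $H$ with $u\notin\operatorname{int}H$, and updates $E$ with $H$. The rule has two properties.

**(E1)** Each proposal $u$ lies in $\operatorname{int}D$. If $v\in D$ lies in all halfspaces received so far, then $u\in\lambda v+(1-\lambda)D$ with $\lambda=1/(1+2d^{3/2})$.

**(E2)** If $v\in D$, $\alpha\in(0,1)$, and $v+\alpha(D-v)$ lies in all halfspaces received so far, then at most $20d^2\log(a'/(\alpha a))$ updates have been made.

Indeed, $E$ contains every point of $D$ that lies in the received halfspaces. Comparing volumes gives (E2). The convex hull of the test points contains $u+(E-u)/(2d^{3/2})$. Thus $u-(v-u)/(2d^{3/2})\in D$ at a proposal, which gives (E1).

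Write $\sigma_1\ge\dots\ge\sigma_n$ for singular values, with the convention $\sigma_0=1$. For $r\in\{0,\dots,n\}$ and $\varepsilon,\rho\in(0,1]$, put
$$\tau=\frac{\varepsilon}{5+4\sqrt r},\quad\eta=\frac{\tau^2}2,\quad s_0=\frac{\rho\tau}4,\quad\Lambda=\frac{2500^n}\eta,\quad\gamma=\eta s_0\Lambda^{-2n}.\tag{2.4}$$
The next procedure either finds an $\varepsilon$-solution or refutes (2.2) for a trial map.

**Procedure 2.4.** The input is $T\in\operatorname{int}\mathcal E$ with $\sigma_{n-r}(I-L_T)\ge\rho$. Put $s=s(T,\eta,s_0)$ and $R=R_s$. Let the columns of the $(n\times r)$ matrix $W$ be orthonormal right singular vectors of $I-L_T$ for its $r$ smallest singular values.

*Local step at a point $\hat y\in C$.* Start a centering rule on $C$. For each proposal $y$, evaluate $w\in F(z)$ at
$$z=(1-\tau)R^2\hat y+\tau Ry,$$
and carry out the first applicable instruction.

1. If $\langle w,y-Ry\rangle\le-\tau$, stop the entire procedure and return the *cut* $(z,w)$.
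2. If a convex combination $\bar w$ of the vectors evaluated in this local step satisfies
$$\langle\bar w,y'-Ry'\rangle\ge-2\tau\quad\forall y'\in C,\tag{2.5}$$
end the local step with the result $\bar w$.
3. Give the rule the halfspace $\{y'\mid\langle w,y'-Ry'\rangle\le-\tau\}$.

*Labels.* Divide $[-3,3]^r$ into $2^{jr}$ equal cubic cells, where $j$ is the least integer for which their diameter is at most $\tau$. To label a grid point $\xi$, choose $y_\xi\in C$ minimizing $\|W^{\top}Ry_\xi-\xi\|$ and put $\pi_\xi=W^\top Ry_\xi$. Obtain $\bar w_\xi$ from the local step at $y_\xi$, and set
$$g(\xi)=W^\top\bar w_\xi+\xi-\pi_\xi .$$
Labels are computed only when needed, and at most once. They are interpolated linearly on the standard triangulation of the grid.

*Bisection.* Start with the box $[-3,3]^r$. Halve a longest side and label the grid points on the boundaries of both halves. If $g$ vanishes on one of these boundaries, stop. Otherwise keep a half on which $g$ has nonzero Brouwer degree, and continue until one cell remains. In either case we obtain vertices $\xi_0,\xi_1,\dots$ of one cell and convex weights $\alpha_i$ with $\sum_i\alpha_ig(\xi_i)=0$. Return the *candidate*
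$$x=Ry_{\xi_0},\qquad w=\sum_i\alpha_i\bar w_{\xi_i}.$$
For $r=0$ the grid is a single point, and there is just one local step, at any point of $C$.

For a cut $(z,w)$, let $h_{z,w}(T)=\langle w,z-Tz\rangle$. This function is affine in $T$ and nonnegative at every Minty map.

**Algorithm 2.5.**

**Step 0.** Choose $r\in\{0,\dots,n\}$. Set $k=1$ and $Z=\emptyset$. Start a centering rule on $\mathcal E$, called the *outer rule*, and let $U$ be its first proposal.

**Step 1.** Set $\varepsilon=2^{-k}$ and $\rho=\min\{1,\frac12\sigma_{n-r}(I-L_U)\}$, and compute (2.4).

**Step 2.** *(Cutting hyperplanes)* Start a new centering rule on $\mathcal E$. Run it until it has made more than $20m^2\log(8\omega\Omega^2/\gamma)$ updates, treating each proposal $T$ as follows.

- (a) If $\|T-U\|\le\rho$ and $h_{z,w}(T)>-\gamma$ for all $(z,w)\in Z$, apply Procedure 2.4. If it returns a cut, add the cut to $Z$. If it returns a candidate, call $T$ *accepted*.
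- (b) If now $h_{z,w}(T)\le-\gamma$ for some $(z,w)\in Z$, give the rule the halfspace $\{T'\mid h_{z,w}(T')\ge-\gamma\}$. Otherwise give it $\{T'\mid\langle T-U,T'-T\rangle\le0\}$, unless $T=U$, in which case end Step 2.

**Step 3.** Compute $P=\Pr_K(U)$, where
$$K=\{T\in\mathcal E\mid h_{z,w}(T)\ge0\ \ \forall(z,w)\in Z\}.$$

- If $\|P-U\|>\rho/2$, give the outer rule the halfspace $\{T\mid\langle P-U,T-U\rangle\ge0\}$ and let $U$ be its next proposal.
- Otherwise let $T^k$ be a map nearest to $U$ among those accepted in the preceding Step 2. Output its candidate $(x^k,w^k)$ and increase $k$ by one.

Return to Step 1.

One execution of Steps 1–3 is called a *pass*. The set $K$ is nonempty because it contains the identity. Since $U\in\operatorname{int}\mathcal E$, we have $|L_U|<1$, and so $\rho>0$. Moreover,
$$\|T-U\|\le\rho\ \Longrightarrow\ \sigma_{n-r}(I-L_T)\ge\rho,\tag{2.6}$$
so Procedure 2.4 always receives a valid input.

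## 3. Convergence of the algorithm

We first show that the choice of $s$ makes the proximal map almost idempotent.

**Lemma 3.1.** *Let $T\in\mathcal E$, $\eta\in(0,1)$, $s_0>0$ and $s=s(T,\eta,s_0)$. Then $\|R_sy-R_s^2y\|\le\eta$ for all $y\in C$.*

*Proof.* The eigenvalues $\mu_1,\dots,\mu_n$ of $I-L_T$ have nonnegative real parts. Hence
$$\max(t,|\mu_i|)\le|t+\mu_i|\le2\max(t,|\mu_i|)\qquad(t>0).$$
Let $\nu$ of them have modulus at most $s/\Lambda$. The others have modulus at least $s\Lambda$. Consider the real polynomial
$$\Delta(u)=\frac{\det(suI+I-L_T)}{s^\nu\prod_{|\mu_i|\ge s\Lambda}|\mu_i|}.$$
For $u>0$ its numerator equals $\prod_i|su+\mu_i|$. Thus $\Delta(u)$ is nondecreasing and $\Delta(u)/u^n$ is nonincreasing on $(0,\infty)$. Also $\Delta(1)\ge1$, and $\Delta(u)\le2^nu^\nu$ on $[1/\Lambda,\Lambda]$.

Fix $y\in C$ and a unit vector $e$, and put $f(u)=\langle e,R_{su}y\rangle$. By Cramer's rule $f=G/\Delta$, with $G$ a polynomial of degree at most $n$. By (2.1), $|G|\le\Delta$ on $(0,\infty)$.

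If a polynomial of degree at most $n$ is bounded in modulus by $M$ on $[0,\Lambda]$, its $i$-th coefficient has modulus at most $11^nM\Lambda^{-i}$. Indeed, Lagrange interpolation at $0,\Lambda/n,\dots,\Lambda$ gives this with the constant $4^nn^n/n!\le11^n$. Apply it to $G(u)$ with $M=2^n\Lambda^\nu$, and to $u^nG(1/u)$ with $M=2^n\Lambda^{n-\nu}$. Doing the same for $\Delta$, we find that the coefficients satisfy
$$|G_i|,\ |\Delta_i|\le22^n\Lambda^{-|i-\nu|}.$$
If $i\ne j$, at least one of $i,j$ differs from $\nu$. Since $n(n+1)^2\le5^n$,
$$|f'(1)|=\frac{\big|\sum_{i,j}(i-j)G_i\Delta_j\big|}{\Delta(1)^2}\le\frac{n(n+1)^2\,484^n}{\Lambda}\le\eta .$$
Finally, differentiating (2.3) gives
$$s\frac{d}{ds}R_sy=s(sI+I-L_T)^{-1}(y-R_sy)=R_sy-R_s^2y.$$
Thus $f'(1)=\langle e,R_sy-R_s^2y\rangle$, and $e$ was arbitrary. □

From now on $c_r$ denotes a constant depending only on $r$, and $r'=\max\{r-1,0\}$.

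**Lemma 3.2.** *Procedure 2.4 is well defined and evaluates $F$ only in $\operatorname{int}C$. It makes at most $c_r\varepsilon^{-r'}\log(2/\varepsilon)$ local steps, each with at most $1+20n^2\log(4\omega/\tau)$ evaluations.*

*Proof.* All evaluation points lie in the convex set $R(C)\subseteq\operatorname{int}C$. When instruction 3 is reached, the affine function $y'\mapsto\langle w,y'-Ry'\rangle$ exceeds $-\tau$ at $y$ and is below $-2\tau$ somewhere. It therefore defines a halfspace excluding $y$.

As long as instruction 2 does not apply, the minimax theorem gives $y^*\in C$ with $\langle w,y^*-Ry^*\rangle<-2\tau$ for every $w$ evaluated in the local step. These affine functions are at most $2$ on $C$. Hence they are at most $-\tau$ on $y^*+\frac\tau4(C-y^*)$, and (E2) bounds the length of the local step.

Let $r\ge1$. We have $\|g(\xi)-\xi\|\le2$ at labelled points, and interpolation preserves this bound. The linear homotopy from $g$ to the identity thus has no zero on the boundary of $[-3,3]^r$, so the initial degree is $1$. The degree depends only on boundary values and is additive. Hence bisection either meets a zero or reaches a cell of nonzero degree, which contains a zero.

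After $ir$ halvings, each side of the box consists of $2^{j-i}$ grid intervals. The number of labels is therefore at most
$$\sum_{i=0}^j4r^2(2^{j-i}+1)^{r-1}.$$
Since $2^j\le12\sqrt r/\tau$, the bound follows. □

The next lemma justifies the two possible outputs.

**Lemma 3.3.** *In Procedure 2.4 the following hold.*

i) *A cut $(z,w)$ satisfies $h_{z,w}(T)\le-\gamma$.*

ii) *A candidate $(x,w)$ is an $\varepsilon$-solution, with $x\in\operatorname{int}C$ and $\|x-Tx\|\le\varepsilon$.*

*Proof.* i) By (2.3),
$$z-Tz=(1-\tau)s(R\hat y-R^2\hat y)+\tau s(y-Ry).$$
Lemma 3.1 gives $h_{z,w}(T)\le s\eta-s\tau^2=-s\eta\le-\gamma$.

ii) We have $x\in R(C)\subseteq\operatorname{int}C$, and (2.3) gives $\|x-Tx\|\le2s\le\varepsilon$. For $y,y'\in C$, it also gives $\|(I-L_T)(Ry-Ry')\|\le4s\le\rho\tau$. By the choice of $W$,
$$\|(I-WW^\top)(Ry-Ry')\|\le\tau.\tag{3.1}$$

Write $y_i=y_{\xi_i}$ and $\pi_i=\pi_{\xi_i}$. The point $\pi_i$ is the projection of $\xi_i$ onto the convex set $W^\top R(C)$, so $\|\pi_i-\pi_0\|\le\tau$. With (3.1), this yields $\|Ry_i-x\|\le2\tau$. Every evaluation point $z$ of the local step at $y_i$ therefore satisfies
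$$\|z-x\|\le\|z-R^2y_i\|+\|R^2y_i-Ry_i\|+\|Ry_i-x\|\le2\tau+\eta+2\tau\le\varepsilon.$$
Hence $w\in\operatorname{conv}F(C\cap B(x,\varepsilon))$.

Let $y\in C$ and $\pi=W^\top Ry$. From $\sum_i\alpha_ig(\xi_i)=0$ we get $W^\top w=\sum_i\alpha_i(\pi_i-\xi_i)$. Moreover $\langle\pi_i-\xi_i,\pi-\pi_i\rangle\ge0$ and $\|\pi_i-\xi_i\|\le4\sqrt r$. Thus $\langle W^\top w,\pi-\pi_0\rangle\ge-4\sqrt r\,\tau$. By (2.5) and (3.1),
$$\begin{aligned}\langle w,y-x\rangle&=\langle w,y-Ry\rangle+\langle w,(I-WW^\top)(Ry-x)\rangle+\langle W^\top w,\pi-\pi_0\rangle\\&\ge-(3+4\sqrt r)\tau\ge-\varepsilon.\qquad\square\end{aligned}$$

We must also show that the map $T^k$ in Step 3 exists.

**Lemma 3.4.** *If $\|P-U\|\le\rho/2$ in Step 3, then the preceding Step 2 accepted a map $T$ with $\|T-U\|\le\|P-U\|+\gamma/2$.*

*Proof.* By Lemma 3.3 i), a proposal $T$ that reaches the second alternative of Step 2(b) and satisfies $\|T-U\|\le\rho$ has been accepted. This settles the case in which Step 2 ends with $T=U$.

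Otherwise put $\alpha=\gamma/(4\Omega)$. Each $T'\in P+\alpha(\mathcal E-P)$ satisfies $\|T'-P\|\le\gamma/2$, and hence $h_{z,w}(T')\ge-\gamma$ for all $(z,w)\in Z$. By (E2) and the length of Step 2, some such $T'$ violates a received halfspace. This halfspace must be of the second kind, so $\langle T-U,T'-T\rangle>0$ for the corresponding proposal $T$. Consequently,
$$\|T-U\|<\|T'-U\|\le\|P-U\|+\gamma/2\le\rho,$$
and $T$ was accepted. □

No cut excludes the identity, and near the identity the radius $\rho$ is arbitrarily small when $r<n$. The following key lemma shows that property (E1) prevents this degeneration. Its middle step is a quantitative form of the classical fact that the identity is an extreme point of the unit ball of a Banach algebra (see [3]).

**Lemma 3.5.** *Let $T^*\in\mathcal E$ satisfy $\dim\ker(I-L_{T^*})\le r$, and put*
$$\ell=n\log(2n)+\log\big(\omega\,\kappa(T^*)\big).\tag{3.2}$$
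*If $U\in\lambda T^*+(1-\lambda)\mathcal E$ with $\lambda=1/(1+2m^{3/2})$, then $\sigma_{n-r}(I-L_U)\ge e^{-cn\ell}$, where $c$ is an absolute constant.*

*Proof.* We may assume $r<n$. Write $L=L_U$, $L_*=L_{T^*}$, $\kappa=\kappa(T^*)$, and set
$$N=\lceil64\kappa^2\lambda^{-2n}\rceil,\qquad\theta=\frac1{(n+1)N^2},\qquad s=s(U,\theta/\omega,\theta/2).$$
Let $Q=s(sI+I-L)^{-1}$. Then $|Q|\le1$ and $Q(I-L)=s(I-Q)$. Applying Lemma 3.1 to two points of $C$ and subtracting gives the first of the inequalities
$$|Q-Q^2|\le\theta,\qquad|Q-QL|\le2s\le\theta.$$
It follows that $|QL^jQ-Q|\le(n+1)\theta$ for $0\le j\le n$.

We claim that
$$|QL_*^jQ-Q|\le\frac1{2\kappa}\qquad(0\le j\le n).\tag{3.3}$$
For $j=0$ this follows from $\theta\le1/(2\kappa)$. Let $j\ge1$ and $\mu=\lambda^j$. Expanding the power gives $L^j=\mu L_*^j+(1-\mu)L'$ with $|L'|\le1$. For $X=\mu(QL_*^jQ-Q)$ we have
$$\begin{aligned}Q+X&=(1-\mu)Q+\mu QL_*^jQ,\\ Q-X&=\mu Q+(1-\mu)QL'Q+(Q-QL^jQ).\end{aligned}$$
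Hence $|Q\pm X|\le1+N^{-2}$. Also $|QX-X|\le2\theta$ and $|XQ-X|\le2\theta$, so $|Q^{i-1}XQ^{N-i}-X|\le2N\theta$ for $1\le i\le N$.

Take independent uniform signs $\delta_1,\dots,\delta_N\in\{-1,1\}$. Then
$$\mathbb E\big[(\delta_1+\dots+\delta_N)(Q+\delta_1X)\cdots(Q+\delta_NX)\big]=\sum_{i=1}^NQ^{i-1}XQ^{N-i}.$$
The left side has norm at most $\sqrt N(1+N^{-2})^N\le3\sqrt N$. Therefore
$$N|X|\le3\sqrt N+2N^2\theta\le4\sqrt N.$$
Thus $|X|/\mu\le4\lambda^{-n}/\sqrt N\le1/(2\kappa)$, which proves (3.3).

Now let $q(t)=\prod_{\zeta\ne1}(t-\zeta)/(1-\zeta)$, the product running over the eigenvalues of $L_*$ other than $1$. This real polynomial has degree at most $n$ and satisfies $q(1)=1$. Since $|\zeta|\le1$, the moduli of its coefficients sum to at most $\kappa$. By (3.3),
$$|Q\,q(L_*)\,Q-Q|\le\tfrac12 .$$
The rank of $q(L_*)$ is the algebraic multiplicity of the eigenvalue $1$ of $L_*$. The powers of $L_*$ are bounded, so this multiplicity equals $\dim\ker(I-L_*)\le r$.

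The kernel of $Q\,q(L_*)\,Q$ thus has dimension at least $n-r$. On this kernel $|Qv|\le|v|/2$, and so
$$|(I-L)v|\ge|Q(I-L)v|=s|v-Qv|\ge\tfrac s2|v|.$$
Passing to the Euclidean norm and using the max–min formula for singular values gives $\sigma_{n-r}(I-L)\ge s/(2\omega)$. Finally, $\log(\omega/\theta)=O(\ell)$ and $s\ge\frac\theta2(2500^n\omega/\theta)^{-2n}$, so $\log(2\omega/s)=O(n\ell)$. □

**Theorem 3.6** (Convergence theorem). *Let $C$ be a polytope and let $F$ be upper semicontinuous with nonempty compact convex values, normalized by (2.1). Suppose that $F$ has a Minty map $T^*$ with $\dim\ker(I-L_{T^*})\le r$, and define $\ell$ by (3.2). Then Algorithm 2.5 with parameter $r$, which uses neither $T^*$ nor $\ell$, generates an infinite sequence $\{(x^k,w^k)\}$. Whatever elements the evaluations return, the following hold.*

i) *All $x^k$ and all evaluation points lie in $\operatorname{int}C$. The pair $(x^k,w^k)$ is a $2^{-k}$-solution, and every cluster point of $\{(x^k,w^k)\}$ solves (MVI).*

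ii) *The number of evaluations made before $x^k$ is output is at most*
$$c_r\,n^{12}(\ell+k)^4\,2^{k\max\{r-1,0\}}.$$

iii) *If $r=0$, the whole sequence $\{x^k\}$ converges to a solution of (MVI).*

*Proof.* We first bound the work of the outer rule. Since $T^*\in K$ at all times,
$$\langle P-U,T^*-U\rangle\ge\|P-U\|^2.\tag{3.4}$$
Thus $T^*$ lies in every halfspace given to the outer rule. By (E1) and Lemma 3.5, we always have $\rho\ge\rho_0:=\frac12e^{-cn\ell}$.

A halfspace is given to this rule only when $\|P-U\|>\rho_0/2$. By (3.4), it then contains $B(T^*,\rho_0/2)$, and hence $T^*+\frac{\rho_0}{4\Omega}(\mathcal E-T^*)$. By (E2), the outer rule makes at most
$$20m^2\log(8\omega\Omega^2/\rho_0)=O(n^5\ell)\tag{3.5}$$
updates in the entire run. Step 2 is finite by Lemma 3.2. By Lemma 3.4, every pass that does not call the outer rule outputs an iterate. The sequence is therefore infinite.

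i) Lemmas 3.2 and 3.3 give all but the last assertion. Let $(x^k,w^k)\to(\bar x,\bar w)$ along a subsequence, and let $\delta>0$. By upper semicontinuity, for large $k$ in the subsequence,
$$F\big(C\cap B(x^k,2^{-k})\big)\subseteq F(\bar x)+B(0,\delta).$$
The right side is closed and convex, so it contains $w^k$ and $\bar w$. Hence $\bar w\in F(\bar x)$. Passing to the limit in Definition 2.3 gives $\langle\bar w,y-\bar x\rangle\ge0$ on $C$.

ii) By (3.5), at most $k+O(n^5\ell)$ passes are needed to output $x^k$. In each of them $\log(1/\gamma)=O(n(\ell+k))$, by (2.4) and $\rho\ge\rho_0$. So each pass calls Procedure 2.4 at most $O(n^5(\ell+k))$ times. By Lemma 3.2, each call makes at most $c_rk2^{kr'}n^2(\ell+k)$ evaluations. Multiplying the three bounds proves ii).

iii) The outer rule makes finitely many updates, so $U$ and $\rho>0$ are eventually constant. Let $K_k$ and $\gamma_k$ be the values of $K$ and $\gamma$ when $x^k$ is output. Then $\gamma_k\to0$. The compact convex sets $K_k$ decrease and contain the identity. Let $P_\infty$ be the projection of the final $U$ onto $K_\infty=\bigcap_kK_k$. For large $k$, Lemma 3.4 gives
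$$\|T^k-U\|\le\operatorname{dist}(U,K_k)+\gamma_k\le\|P_\infty-U\|+\gamma_k.\tag{3.6}$$

Each stored cut satisfies $h_{z,w}(T^k)>-\gamma_k$ for all large $k$, because $T^k$ was accepted. Thus every cluster point of $\{T^k\}$ belongs to $K_\infty$. By (3.6) and uniqueness of the projection, $T^k\to P_\infty$.

In particular $\|P_\infty-U\|\le\rho$. Since $r=0$, (2.6) shows that $I-L_{P_\infty}$ is invertible. By Lemma 3.3 ii),
$$\|x^k-P_\infty x^k\|\le2^{-k}+\sqrt2\,\|T^k-P_\infty\|\to0.$$
Hence $x^k$ converges to the unique fixed point of $P_\infty$, which belongs to $S$ by i). □

**Remark 3.7.** (a) The proofs of i) and iii) use $T^*$ only to show that the outer rule makes finitely many updates.

(b) Lemmas 3.1–3.4 do not use $T^*$, so any output $(x^k,w^k)$ is a $2^{-k}$-solution even if $r<d(F)$. If $d(F)$ is unknown, an $\varepsilon$-solution can be found by running the $n+1$ choices of $r$ in parallel.

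(c) The auxiliary problems are tractable. Separation from $\mathcal E$ takes $p$ linear programs, and the search for $\bar w$ in (2.5) is a linear program by duality. By Farkas' lemma, $T\in\mathcal E$ exactly when $YA=AL_T$ and $Yb\le b-A(T0)$ for some entrywise nonnegative matrix $Y$ (compare [14]). Thus $P$, like $y_\xi$, comes from a convex quadratic program of polynomial size. Each degree is a signed count over boundary simplices, and the rest is linear algebra.

## 4. Applications to variational inequalities

We first return to the setting of [2], where $C$ need not be bounded.

**Corollary 4.1.** *Let $C$ be a polyhedron with nonempty interior, and let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that (2.2) holds for an affine map $T^*:C\to C$ that is a strict contraction in the maximum norm. Then a restarted form of Algorithm 2.5 generates a sequence converging to a solution of (MVI). This applies in particular to generalized monotone $F$.*

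*Proof.* We may assume that $0\in\operatorname{int}C$ and that the values of $F$ lie in the unit ball. Put $C_t=C\cap[-t,t]^n$. Starting with $t=2$, run the algorithm with $r=0$ on $C_t$, scaled by $1/(t\sqrt n)$. In the original coordinates its outputs are $\varepsilon_k$-solutions on $C_t$, with $\varepsilon_k=t\sqrt n\,2^{-k}$. Double $t$ and restart whenever the outer rule exceeds $t$ updates or an output violates
$$\min_{y\in C_{t-1}}\langle w^k,y-x^k\rangle\le2\sqrt n\,\varepsilon_k.\tag{4.1}$$

For large $t$ we have $T^*(C_t)\subseteq C_{t-1}$, so $T^*$ is a Minty map on $C_t$. We can take $\omega=O(t)$, so the bound (3.5) is $O(\log t)$ and is eventually less than $t$. Moreover, if $w\in F(z)$ and $\|z-x^k\|\le\varepsilon_k$, then (2.2) gives
$$\langle w,T^*x^k-x^k\rangle\le\|(I-L_{T^*})(x^k-z)\|\le2\sqrt n\,\varepsilon_k .$$
Taking convex combinations proves (4.1) for large $t$. Hence there are finitely many restarts.

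In the last run the outer rule makes finitely many updates. By Remark 3.7(a), $x^k$ converges to some $\bar x$. Along a subsequence $w^k\to\bar w\in F(\bar x)$, and $\bar x$ minimizes $\langle\bar w,\cdot\rangle$ on $C_t$. By (4.1), this minimum is also attained at a point of $C_{t-1}$. That point is a local, hence global, minimizer on $C$. So $\bar x$ is a global minimizer too, that is, $\bar x\in S$. □

**Remark 4.2.** Corollary 4.1 differs from [2, Theorem 3.5] in assuming convex values and in using another algorithm. Both changes are needed.

(a) On $[-1,1]^2$ let $F(u,v)=\{(0,\operatorname{sign}v)\}$ for $v\ne0$ and $F(u,0)=\{(0,1),(0,-1)\}$, and add the vector $0$ to one value $F(a,0)$. This mapping is upper semicontinuous, compact valued and generalized monotone, with $S=\{(a,0)\}$. A deterministic method has the same run for all $a$ outside a countable set, so it cannot always converge to $(a,0)$.

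(b) On $[0,2]^2$ let $F$ be the subdifferential of $x_1+2|x_2-1|$, and start [2, Algorithm 2.2] at $x^0=(1,1)$. It selects $w^0=(1,2)$. The proximal term is a sum of two identical strictly convex functions of one variable, so the residual $(r_1,r_2)$ satisfies $0<r_1<r_2$. At every trial point of the line search $F=\{(1,-2)\}$, and $r_1-2r_2<0$. The line search therefore never ends.

Next we show that Theorem 3.6 iii) does not extend to $r=1$, whichever deterministic method is used.

**Proposition 4.3.** *Let $C=[-1,1]^2$. No deterministic method that makes finitely many evaluations per iterate converges to a solution for every $F$ with $d(F)\le1$. This holds even if an evaluation reveals the whole set $F(x)$.*

*Proof.* Take $t\in(-1,1)$ and a continuous function $a:[-1,1]\setminus\{t\}\to[-\frac12,\frac12]$, with lower and upper limits $a_-$ and $a_+$ at $t$. Define
$$F_{a,t}(u,v)=\begin{cases}\{(u-a(v),\operatorname{sign}(v-t))\},&v\ne t,\\ [u-a_+,u-a_-]\times[-1,1],&v=t.\end{cases}$$
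This mapping satisfies the standing assumptions. It has the Minty map $(u,v)\mapsto(u,t)$ and the solution set $[a_-,a_+]\times\{t\}$. Suppose that a method converges to a solution for all these mappings.

Fix a function $a$ continuous on all of $[-1,1]$. Until the method evaluates $F_{a,t}$ on the line $v=t$, its run is determined by a finite sequence of signs. So such an evaluation occurs for only countably many $t$.

We construct continuous functions $a_j:[-1,1]\to[-\frac12,\frac12]$ equal to $(-1)^j/2$ on nonempty open intervals $O_j$. Start with $a_0=\frac12$ and $O_0=(-1,1)$. Given $a_j$, choose $t_j\in O_j$ such that the run on $F_{a_j,t_j}$ never evaluates on $v=t_j$. This run has an iterate of index at least $j$ whose first coordinate is within $\frac14$ of $(-1)^j/2$.

Only finitely many evaluations precede that iterate. Choose an open interval $V_j\ni t_j$ containing none of their second coordinates, with length at most $2^{-j}$ and closure in $O_j$. Modify $a_j$ inside $V_j$ to obtain $a_{j+1}$, with $O_{j+1}\subseteq V_j$.

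The intervals $V_j$ have a single common point $t$, and $a=\lim_ja_j$ is defined and continuous away from $t$. For every $j$, the mappings $F_{a,t}$ and $F_{a_j,t_j}$ agree wherever $v\notin V_j$. The run on $F_{a,t}$ therefore contains all the selected iterates. Their first coordinates are alternately at least $\frac14$ and at most $-\frac14$, a contradiction. □

Finally, the exponent in Theorem 3.6 ii) is optimal. We use the lower bound of Chen and Deng [5], which sharpens that of [9]. For each $r\ge2$ there are $M,c>0$ such that, for all small $\delta$, any deterministic method that finds $u$ with $\|u-f(u)\|_\infty\le\delta$ for every $M$-Lipschitz map $f:[0,1]^r\to[0,1]^r$ needs at least $c\delta^{1-r}$ evaluations in the worst case.

**Proposition 4.4.** *Fix $2\le r\le n$ and let $C=[-1,2]^r\times[-1,1]^{n-r}$. For small $\varepsilon$, any deterministic method that finds an $\varepsilon$-solution whenever $d(F)\le r$ needs at least a constant times $\varepsilon^{1-r}$ evaluations in the worst case. This holds even for uniformly bounded and uniformly Lipschitz single-valued mappings with a common, known Minty map.*

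*Proof.* For $f$ as above, write $\hat u=\Pr_{[0,1]^r}(u)$ and put $F(u,v)=(u-f(\hat u),v)$. Then $T(u,v)=(u,0)$ is a Minty map with an $r$-dimensional fixed point set. One evaluation of $F$ costs one evaluation of $f$.

Let $x=(u,v)$ be the point of an $\varepsilon$-solution. Since $F$ is Lipschitz, $\langle F(x),x-y\rangle\le c'\varepsilon$ for all $y\in C$, with $c'$ depending only on $n$ and $M$. If $e=u-f(\hat u)\ne0$, take $y=(f(\hat u)-e/\|e\|,v)\in C$. This gives $\|e\|^2+\|e\|\le c'\varepsilon$. The projection is nonexpansive and fixes $f(\hat u)$, so in all cases
$$\|\hat u-f(\hat u)\|\le\|e\|\le c'\varepsilon.$$
The bound of [5] now applies with $\delta=c'\varepsilon$. Scaling the data to satisfy (2.1) changes only the constants. □
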